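# A short proof of the existence of best m-term approximants for Bessel dictionaries with uniform linear independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bechler proved that every vector of an infinite dimensional separable Hilbert space has a best $m$-term approximant with respect to any Bessel dictionary with the uniform linear independence property $\mathrm{ULI}(m)$. We prove this in a few lines: once the zero vector is adjoined to the dictionary, the problem is to minimize a lower semicontinuous function on a compact set. We also shorten the proof of his companion theorem and strengthen its conclusion. If a dictionary fails $\mathrm{ULI}(m)$, then after an arbitrarily small square-summable perturbation its $m$-term combinations form a dense proper subset of the space.

**Mathematics Subject Classification (2010).** Primary 41A46; Secondary 41A50, 41A65.

**Keywords.** Best $m$-term approximation, Uniform linear independence, Bessel systems, Lower semicontinuity, Frames.

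## 1. Introduction

In $m$-term approximation a vector is approximated by a linear combination of $m$ freely chosen elements of a dictionary. The infimum of the error may fail to be attained for two reasons: along a minimizing sequence the coefficients may blow up, or the indices may escape to infinity. Bechler [2] showed that in a Hilbert space a best approximant does exist if the dictionary is a Bessel system with the property $\mathrm{ULI}(m)$. His proof is the only one we know of. It rests on three lemmas, the first of which is a combinatorial statement proved by induction, and proceeds by a second induction on $m$ with several cases.

The proof given here needs no lemmas, induction or subsequences. We add an index $\infty$ and attach the zero vector to it. The index set becomes compact, and the Bessel inequality makes the error lower semicontinuous. The property $\mathrm{ULI}(m)$ confines the coefficients to a disc. The error therefore attains its minimum.

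The underlying principle is the classical direct method. Its usual form in approximation theory says that nonempty weakly closed subsets of reflexive spaces contain best approximants (see [6, Section 1.7]), and Aldroubi and Tessera [1] apply it to families of subspaces by means of the weak operator topology. Here only the compactness of a disc and of $\mathbb N\cup\{\infty\}$ is needed. The idea that terms with escaping indices can be discarded is already present in [2]. For earlier work on existence see [7] for the trigonometric system and [8] for biorthogonal systems. Closedness of the set of $m$-term combinations under a restricted isometry condition of order $2m$ is shown in [5, Lemma 2.1].

The second theorem of [2] says that a dictionary failing $\mathrm{ULI}(m)$ has arbitrarily small perturbations for which, for some $\mu\le m$, the set of $\mu$-term combinations is not closed. We keep Bechler's device of changing one element in each almost vanishing combination, and his use of Baire's theorem. The simplification is to make the changed combinations point along a dense sequence. This gives completeness of the new dictionary and failure of closedness at once, with $\mu=m$.

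Section 2 fixes the definitions, Section 3 states the two theorems and their consequences for frames, and Section 4 proves the theorems. No result of [2] is used.

## 2. Preliminaries

Let $H$ be an infinite dimensional separable Hilbert space and let $m\in\mathbb N=\{1,2,\dots\}$. The scalars are complex; the real case is identical.

**Definition 2.1.** A sequence $\Phi=(\phi_j)_{j\in\mathbb N}$ in $H$ is a *dictionary* if its linear span is dense in $H$, $\inf_j\|\phi_j\|>0$ and $\sup_j\|\phi_j\|<\infty$. We put
$$\Sigma_m(\Phi)=\Big\{\sum_{k=1}^m a_k\phi_{j_k}: a_k\in\mathbb C,\ j_k\in\mathbb N\Big\}.$$
A *best $m$-term approximant* of $x\in H$ is a point of $\Sigma_m(\Phi)$ nearest to $x$.

**Definition 2.2.** A dictionary $\Phi$ is a *Bessel dictionary* if for some $B<\infty$
$$\sum_{j\in\mathbb N}|\langle h,\phi_j\rangle|^2\le B\|h\|^2\qquad(h\in H).$$
It is a *frame* if, in addition, the sum is at least $A\|h\|^2$ for some $A>0$ and all $h\in H$.

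The terms of a convergent series tend to zero, so every Bessel dictionary satisfies
$$\lim_{j\to\infty}\langle\phi_j,h\rangle=0\qquad(h\in H).\tag{2.1}$$

**Definition 2.3** ([2]). A dictionary $\Phi$ has $\mathrm{ULI}(m)$ if there is $c_m>0$ such that
$$\Big\|\sum_{k=1}^m a_k\phi_{j_k}\Big\|\ge c_m\Big(\sum_{k=1}^m|a_k|^2\Big)^{1/2}\tag{2.2}$$
for all scalars $a_k$ whenever $\phi_{j_1},\dots,\phi_{j_m}$ are linearly independent.

## 3. Formulation of results

The first theorem contains the main result of [2], Theorem 3.1 there.

**Theorem 3.1.** *Let $\Phi$ be a dictionary in $H$ with $\mathrm{ULI}(m)$. If $\Phi$ is a Bessel dictionary, or more generally satisfies (2.1), then every $x\in H$ has a best $m$-term approximant.*

The second contains [2, Theorem 3.2]. It does not require the Bessel inequality.

**Theorem 3.2.** *Let $\Phi$ be a dictionary in $H$ which fails $\mathrm{ULI}(m)$. For every $\varepsilon>0$ there is a dictionary $\Psi=(\psi_j)_{j\in\mathbb N}$ such that*
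$$\sum_{j\in\mathbb N}\|\phi_j-\psi_j\|^2<\varepsilon$$
*and $\Sigma_m(\Psi)$ is a dense proper subset of $H$. In particular, $\Sigma_m(\Psi)$ is not closed, and no vector outside it has a best $m$-term approximant with respect to $\Psi$.*

Both theorems apply to frames.

**Corollary 3.3.** *Let $\Phi$ be a frame in $H$. If $\Phi$ has $\mathrm{ULI}(m)$, then every $x\in H$ has a best $m$-term approximant. If not, then the dictionary $\Psi$ in Theorem 3.2 can be chosen to be a frame.*

*Proof.* The first assertion is a case of Theorem 3.1. For the second we use the standard perturbation argument (cf. [3], [4]). We may assume $\varepsilon<A$. By the Cauchy–Schwarz inequality, the sequences $(\langle h,\phi_j\rangle)_j$ and $(\langle h,\psi_j\rangle)_j$ differ by at most $\sqrt\varepsilon\,\|h\|$ in the $\ell^2$ norm. So $\Psi$ is a frame with bounds $(\sqrt A-\sqrt\varepsilon)^2$ and $(\sqrt B+\sqrt\varepsilon)^2$. $\square$

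## 4. Proofs of theorems

### 4.1. Proof of Theorem 3.1

Put $\phi_\infty=0$, and let $\overline{\mathbb N}=\mathbb N\cup\{\infty\}$ be the one-point compactification of $\mathbb N$. Let $D$ be the closed disc in $\mathbb C$ with centre $0$ and radius $2\|x\|/c_m$. On the compact space $K=D^m\times\overline{\mathbb N}^{\,m}$ define
$$y(a,j)=\sum_{k=1}^m a_k\phi_{j_k}\in\Sigma_m(\Phi).$$
By (2.1), the function $\langle y(a,j),h\rangle$ is continuous on $K$ for each $h\in H$. Hence
$$\|x-y(a,j)\|=\sup_{\|h\|\le1}|\langle x-y(a,j),h\rangle|$$
is lower semicontinuous, being a supremum of continuous functions, and attains its minimum on $K$. Let $\tilde x$ be the value of $y$ at a minimum point.

No $z\in\Sigma_m(\Phi)$ is closer to $x$ than $\tilde x$. If $\|z\|>2\|x\|$, then $\|x-z\|>\|x\|\ge\|x-\tilde x\|$, because $0\in y(K)$. If $\|z\|\le2\|x\|$, write $z$ as a combination of exactly $m$ linearly independent elements of $\Phi$: eliminate dependent terms, then add terms with zero coefficients, which is possible as $\operatorname{span}\Phi$ is infinite dimensional. By (2.2) the coefficients lie in $D$. Thus $z\in y(K)$, and $\|x-z\|\ge\|x-\tilde x\|$. $\square$

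**Remark 4.1.** Replace $\langle\cdot,h\rangle$ by continuous linear functionals and use the Hahn–Banach formula for the norm. The same proof then gives best $m$-term approximants in any infinite dimensional normed space, reflexive or not, for any dictionary which has $\mathrm{ULI}(m)$ and converges weakly to zero.

### 4.2. Proof of Theorem 3.2

Fix $0<\delta<\min\{\sqrt\varepsilon,\inf_j\|\phi_j\|\}$. As $\mathrm{ULI}(m)$ fails, there are vectors
$$r_n=\sum_{k=1}^m a_{n,k}\phi_{j_{n,k}},\qquad \sum_{k=1}^m|a_{n,k}|^2=1,\qquad \|r_n\|\to0,$$
with $\phi_{j_{n,1}},\dots,\phi_{j_{n,m}}$ linearly independent for each $n$.

*Step 1: choosing the elements to change.* Pass to a subsequence along which each $a_{n,k}$ tends to a limit $a_k$, and each sequence $(j_{n,k})_n$ is either constant or tends to infinity. Let $S$ be the set of those $k$ for which it is constant.

Then $a_k\neq0$ for some $k\notin S$. Otherwise, since $\Phi$ is bounded, $r_n$ would tend to $\sum_{k\in S}a_k\phi_{j_{1,k}}$. This is a nontrivial combination of independent vectors, which contradicts $r_n\to0$. Relabel so that $1\notin S$ and $a_1\ne0$.

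Passing to a further subsequence, we arrange that
$$\|r_n\|<2^{-n}\delta\,|a_{n,1}|\qquad(n\in\mathbb N)\tag{4.1}$$
and that the indices $j_{n,k}$ with $n\in\mathbb N$, $k\notin S$ are pairwise distinct. For $k\in S$ and any $p$ we also have $j_{p,k}=j_{n,k}\ne j_{n,1}$, by independence. So the index $i_n:=j_{n,1}$ occurs exactly once in the whole array $(j_{p,k})$.

*Step 2: the perturbation.* Let $(v_n)$ be a dense sequence of nonzero vectors in $H$. By (4.1) there are $t_n>0$ so small that $\|t_nv_n-r_n\|<2^{-n}\delta|a_{n,1}|$. Define
$$\psi_{i_n}=\phi_{i_n}+\frac{t_nv_n-r_n}{a_{n,1}}\quad(n\in\mathbb N),\qquad \psi_j=\phi_j\quad\text{for all other } j.$$
Then $\sum_j\|\phi_j-\psi_j\|^2\le\delta^2<\varepsilon$, and by the choice of $\delta$ the norms $\|\psi_j\|$ are bounded above and away from zero. By Step 1, only the first term of each $r_n$ has been changed, so
$$\sum_{k=1}^m a_{n,k}\psi_{j_{n,k}}=r_n+(t_nv_n-r_n)=t_nv_n.$$
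Thus $\Sigma_m(\Psi)$ contains every $v_n$ and is dense in $H$. In particular, $\Psi$ is a dictionary. Finally, $\Sigma_m(\Psi)$ is a countable union of finite dimensional subspaces, so it differs from $H$ by Baire's theorem. $\square$

**Remark 4.2.** In [2] a dictionary is a set, and its definition is printed with the strict inequality $\inf_j\|\phi_j\|<\sup_j\|\phi_j\|$. The construction can respect both conventions. The strict inequality passes to $\Psi$ when $\delta$ is small enough. If the $\phi_j$ are distinct, the $\psi_j$ can be kept distinct by choosing the $t_n$ successively, each outside a countable set.
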